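# Normalized Cut with Arbitrarily Many Linear Inequality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior knowledge about a segmentation can be imposed on the spectral relaxation of normalized cut through linear constraints. Xu, Li and Schuurmans showed that a projected power method reaches the global optimum when the constraints are equalities. With $m$ inequalities the problem is NP-hard, and the known global methods take time exponential in $m$. We show that a tolerance $\delta$ on the inequalities removes this exponential dependence. Our algorithm satisfies the norm constraint and all equalities exactly, and it comes within any prescribed error of the global optimum. Its cost depends on $m$ and $\delta$ through the factor $\exp(O(\delta^{-2}\log(2+m\delta^2)))$, which is polynomial in $m$ for every fixed $\delta$. Under the Gap Exponential Time Hypothesis, this exponent is optimal up to a constant factor.

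## 1. Introduction

Normalized cut [22] is a standard criterion for clustering and image segmentation. Its spectral relaxation optimizes a quadratic form over the unit sphere. When something is known about the desired partition, the search can be restricted to vectors that agree with this knowledge.

Xu, Li and Schuurmans [26] considered knowledge expressed by linear equalities. Their main theorem states that a projected power method converges to the global optimum, under a genericity assumption and without a bound on the number of iterations. The equality-constrained problem is now well understood, and Lanczos methods solve it at explicit rates [6, 27].

Much prior knowledge comes as bounds, for example that a region is mostly foreground. Inequality constraints were left for future work in [26]. Later results handle a fixed number of inequalities [3, 14], or inequalities with special geometry [4, 15]. For $m$ general inequalities, the global algorithms that we know of are exponential in $m$.

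In this paper we extend the global optimality guarantee to any number of inequalities, with no assumption on their geometry or on the spectrum. The inequalities, normalized to unit rows, may be violated by at most $\delta$. The complexity is then governed by

$$\kappa(m,\delta)=\delta^{-2}\ln(2+m\delta^2).$$

For $n$ variables and objective error $\epsilon$, the algorithm performs $O((m+\log n)/\sqrt\epsilon)$ matrix-vector products and solves $2^{O(\kappa)}/\sqrt\epsilon$ convex programs whose size does not depend on $n$. The cost is polynomial in $m$ for fixed $\delta$, and subexponential in $m$ whenever $\delta\sqrt m\to\infty$. We also prove a conditional lower bound of $2^{\Omega(\kappa)}$, which holds already for normalized cut instances.

Section 2 recalls the relaxation. Section 3 presents the algorithm and its analysis, and Section 4 compares it with earlier work. Section 5 proves the lower bound, and Section 6 concludes.

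## 2. Preliminaries

Let $W$ be the symmetric nonnegative affinity matrix of a graph on $n\ge2$ nodes. Let $D$ be its diagonal matrix of positive degrees, and let $\mathbf e$ denote a vector of ones. The spectral relaxation of normalized cut [22] minimizes $1-\mathbf v^\top A\mathbf v$, where $A=D^{-1/2}WD^{-1/2}$, over unit vectors orthogonal to $D^{1/2}\mathbf e$. With further equalities, this is an instance of

$$\max_{\mathbf v}\ \mathbf v^\top A\mathbf v\quad\text{subject to}\quad\|\mathbf v\|=1,\ B\mathbf v=\mathbf c.\tag{1}$$

From now on $A$ is any symmetric matrix with $\|A\|\le1$, and $B$ has full row rank. As in [26], put

$$P=I-B^\top(BB^\top)^{-1}B,\qquad \mathbf n_0=B^\top(BB^\top)^{-1}\mathbf c,\qquad\gamma=\sqrt{1-\|\mathbf n_0\|^2}.$$

The feasible vectors are $\mathbf n_0+\mathbf u$, where $\mathbf u\in\mathcal U=\ker B$ and $\|\mathbf u\|=\gamma$. We assume $\gamma>0$, since otherwise $\mathbf n_0$ is the only candidate. Up to an additive constant, the objective is

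$$q(\mathbf u)=\mathbf u^\top M\mathbf u+2\mathbf b^\top\mathbf u,\qquad M=PAP,\quad\mathbf b=PA\mathbf n_0,$$

with $\|M\|\le1$ and $\|\mathbf b\|\le1$.

We count real arithmetic operations and treat symmetric diagonalization as a polynomial-time primitive. An orthonormal basis that leaves an off-diagonal part of norm $O(\epsilon)$ would serve equally well. We use three standard facts.

* **Lanczos with a random start** [16]. For a symmetric matrix of order at most $n$ and norm at most one, $O(\xi^{-1/2}\log n)$ products yield, with probability at least $1-1/n$, a unit vector whose Rayleigh quotient is within $\xi$ of the largest eigenvalue.
* **Šidák's inequality** [23]. Centered jointly Gaussian variables satisfy $\Pr(|Z_i|\le t\text{ for all }i)\ge\prod_i\Pr(|Z_i|\le t)$.
* **Volume of a ball.** A ball of radius $R$ in $\mathbb R^p$ has volume at most $(2\pi eR^2/p)^{p/2}$.

## 3. Normalized cut with linear inequality constraints

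Let $H$ have rows $\mathbf h_1^\top,\dots,\mathbf h_m^\top$, scaled so that $\|\mathbf h_i\|\le1$. We study

$$\mathrm{OPT}=\max_{\mathbf v}\ \mathbf v^\top A\mathbf v\quad\text{subject to}\quad\|\mathbf v\|=1,\ B\mathbf v=\mathbf c,\ H\mathbf v\le\mathbf a,\tag{2}$$

which we assume to be feasible. Here $m$ counts only the inequalities. The problem is NP-hard, because the bounds $|v_j|\le n^{-1/2}$ force $\sqrt n\,\mathbf v$ to be a sign vector.

An *$(\epsilon,\delta)$-solution* of (2) is a vector $\mathbf v$ with

$$\|\mathbf v\|=1,\qquad B\mathbf v=\mathbf c,\qquad H\mathbf v\le\mathbf a+\delta\mathbf e,\qquad\mathbf v^\top A\mathbf v\ge\mathrm{OPT}-\epsilon.$$

To interpret $\delta$, scale the relaxed labels $D^{-1/2}\mathbf v$ to have degree-weighted mean square one. If a region holds a fraction $\phi$ of the total degree, a bound on its average label is met to within $\delta/\sqrt\phi$. The tolerance therefore suits priors on regions. Labels of individual pixels can be placed among the equalities, which hold exactly.

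### 3.1. Algorithm

Fix $\epsilon,\delta\in(0,1)$ and put

$$\xi=\epsilon/10,\qquad\rho=\min(\xi,\delta/4),\qquad L=\lceil2/\sqrt\xi\rceil.$$

Let $k$ be the smallest number of the form $2^{T+1}-2$, with $T\ge1$ an integer, such that

$$1400\sqrt{\ln(2+m/k)/k}\le\delta/2.\tag{3}$$

Any $k\ge2800^2\kappa(m,\delta)$ is at least $\delta^{-2}$ and hence satisfies (3). Thus $k=O(\kappa(m,\delta))$.

**Reducing the dimension.** Define

$$\mathcal K_0=\operatorname{span}\{\mathbf b,P\mathbf h_1,\dots,P\mathbf h_m\},\qquad\mathcal K_{j+1}=\mathcal K_j+M\mathcal K_j,\qquad\mathcal Z=\mathcal U\cap\mathcal K_0^\perp.$$

Use the Lanczos method to find a unit vector $\mathbf z\in\mathcal Z$ whose Rayleigh quotient for $M$ is within $\xi$ of the maximum over $\mathcal Z$. If $\mathcal Z=\{0\}$, take $\mathbf z=0$. The subspace $\mathcal S=\mathcal K_{L-1}+\operatorname{span}\{\mathbf z\}$ has dimension $N\le(m+1)L+1$.

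Choose an orthonormal basis of $\mathcal S$ that diagonalizes the compression of $M$. In this basis, the restriction of the problem to $\mathcal S$ reads

$$\max_{\mathbf x\in\mathbb R^N}\ q(\mathbf x)=\sum_j(\lambda_jx_j^2+2\beta_jx_j)\quad\text{subject to}\quad\|\mathbf x\|=\gamma,\ \ \mathbf g_i^\top\mathbf x\le\alpha_i\ \ (i\le m).\tag{4}$$

Here $1\ge\lambda_1\ge\dots\ge\lambda_N\ge-1$, $\|\boldsymbol\beta\|\le1$, $\|\mathbf g_i\|\le1$, and $\alpha_i=a_i-\mathbf h_i^\top\mathbf n_0$.

**Relaxing on boxes.** For $j\le\min(k,N)$, cut the $j$th axis into closed intervals at the integer multiples of

$$\eta_j=j\,k^{-3/2}.$$

Cut the first axis also at the points $\pm\xi i^2$, for $i=1,2,\dots$. For $j>k$, use the single interval $[-1,1]$. A *box* is a product $\prod_j[l_j,r_j]$ of these intervals that meets the unit ball. With each box we associate the convex program

$$\begin{aligned}\max_{\mathbf x,\mathbf X}\quad&\bar q(\mathbf x,\mathbf X)=\sum_j(\lambda_jX_j+2\beta_jx_j)\\ \text{subject to}\quad&x_j^2\le X_j\le(l_j+r_j)x_j-l_jr_j\quad(j\le N),\\&\sum_jX_j=\gamma^2,\qquad\mathbf g_i^\top\mathbf x\le\alpha_i\quad(i\le m).\end{aligned}\tag{5}$$

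We call the first line of constraints the *box constraints*. They imply $x_j\in[l_j,r_j]$ and

$$0\le X_j-x_j^2\le(x_j-l_j)(r_j-x_j)\le(r_j-l_j)^2/4.\tag{6}$$

A feasible point of (4) that lies in the box gives a feasible point of (5) of the same value, by taking $X_j=x_j^2$.

**Rounding.** Given $(\mathbf x,\mathbf X)$, let $\mathbf x'$ agree with $\mathbf x$ outside the first coordinate. Set $x_1'=\sqrt{X_1}$ if $l_1\ge0$, and $x_1'=-\sqrt{X_1}$ otherwise. Define

$$\begin{aligned}I_t&=\{2^t-1,\dots,2^{t+1}-2\}&&(1\le t\le T),\\ J_t&=\{j\le N:\ 2^{t+1}-2\le j\le2^{t+2}-3\}&&(1\le t<T),\\ J_T&=\{j\le N:\ j\ge k\}.\end{aligned}$$

The sets $I_t$ are disjoint, and the sets $J_t$ partition $\{2,\dots,N\}$. We ignore every $t$ for which $J_t$ is empty. For the remaining $t$, the last index of $I_t$ is the first index of $J_t$.

Let $\mathbf z_t$ be a unit vector supported on $I_t$ and orthogonal to $\mathbf x'$, such that

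$$\max_i|\mathbf g_i^\top\mathbf z_t|\le60\sqrt{\ln(2+m/p_t)/p_t},\qquad p_t=2^{t-1}.\tag{7}$$

Lemma 3 below shows how to find it. The rounded point is

$$\mathbf y=\mathbf x'\pm\sum_t\tau_t\mathbf z_t,\qquad\tau_t=\Big(\sum_{j\in J_t}(X_j-x_j^2)\Big)^{1/2},\tag{8}$$

with the sign that gives the larger value of $q$.

---

**Algorithm 1** Find an $(\epsilon,\delta)$-solution of (2)

1. Compute $\mathcal S$ and form (4).
2. Solve (5) on every box, with objective error $\xi$ and tolerance $\rho^2$ on the last line of constraints.
3. Select the returned pair $(\mathbf x,\mathbf X)$ with the largest value of $\bar q$.
4. Round it to $\mathbf y$ by (8).
5. Move $\mathbf y$ to a nearest point of norm $\gamma$, and let $\mathbf u\in\mathcal S$ have these coordinates.
6. Return $\mathbf v=\mathbf n_0+\mathbf u$.

---

The boxes are too coarse to locate the optimum accurately, and a solution of (5) may lie well inside the sphere. Rounding restores the missing squared norm $X_j-x_j^2$ along eigenvectors whose eigenvalues are at least $\lambda_j$, so the objective does not suffer. The directions used are nearly orthogonal to all the constraint rows. Small blocks offer fewer such directions, which is why the grid is finer in the leading coordinates.

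### 3.2. Convergence analysis

We first show that little is lost by working in $\mathcal S$. Let $\mathbf n_0+\mathbf u^*$ be optimal for (2), and put $q^*=q(\mathbf u^*)$.

**Lemma 1** *If the Lanczos step succeeds, then (4) has a feasible point of value at least $q^*-2\xi$.*

**Proof** Decompose $\mathbf u^*=\sum_{j=0}^L\mathbf u_j$ orthogonally, where $\mathbf u_0\in\mathcal K_0$, $\mathbf u_j\in\mathcal K_j\cap\mathcal K_{j-1}^\perp$ for $0<j<L$, and $\mathbf u_L\perp\mathcal K_{L-1}$. Since $M\mathcal K_i\subseteq\mathcal K_{i+1}$, we have $\mathbf u_i^\top M\mathbf u_j=0$ whenever $|i-j|\ge2$.

Put $\theta=\pi/(2L)$ and

$$\mathbf u'=\sum_j\cos(j\theta)\mathbf u_j,\qquad\mathbf u''=\sum_j\sin(j\theta)\mathbf u_j.$$

Then $\mathbf u'\in\mathcal K_{L-1}$, both $\mathbf u''$ and $\mathbf u^*-\mathbf u'$ lie in $\mathcal Z$, and $\|\mathbf u'\|^2+\|\mathbf u''\|^2=\gamma^2$. In particular $\mathbf b^\top\mathbf u'=\mathbf b^\top\mathbf u^*$. Therefore

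$$q^*-q(\mathbf u')-\mathbf u''^\top M\mathbf u''=2(1-\cos\theta)\sum_{j<L}\mathbf u_j^\top M\mathbf u_{j+1}\le\theta^2\le\xi.$$

Every vector in $\mathcal Z$ is orthogonal to all the $\mathbf h_i$. Hence $H(\mathbf u'+s\mathbf z)=H\mathbf u^*$ for every real $s$. If $\mathbf u''=0$, then $\mathbf u'$ is the required point.

Otherwise, the equation $\|\mathbf u'+s\mathbf z\|^2=\gamma^2$ has two real roots whose product is $-\|\mathbf u''\|^2$. The mean-zero distribution on these roots has second moment $\|\mathbf u''\|^2$. Under this distribution,

$$\mathbb E\,q(\mathbf u'+s\mathbf z)=q(\mathbf u')+\|\mathbf u''\|^2\,\mathbf z^\top M\mathbf z\ge q(\mathbf u')+\mathbf u''^\top M\mathbf u''-\xi\ge q^*-2\xi.$$

One of the two roots gives the required point. ∎

Next we count the convex programs.

**Lemma 2** *There are at most $4\cdot23^k/\sqrt\xi$ boxes, and they can be listed in polynomial time per box.*

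**Proof** Consider the grid in $\mathbb R^k$ with side lengths $\eta_1,\dots,\eta_k$. Each cell has diameter at most one and volume

$$k!\,k^{-3k/2}\ge(e\sqrt k)^{-k}.$$

The cells that meet the unit ball lie in the ball of radius two. Their number is thus at most $(2e\sqrt{2\pi e})^k\le23^k$. Without the extra cuts on the first axis, this bounds the number of boxes. Indeed, if $N\ge k$ a box is determined by its first $k$ intervals, and if $N<k$ it extends to such a cell by appending intervals that contain zero.

At most $2/\sqrt\xi$ extra cuts lie in $[-1,1]$. They multiply the count by at most $4/\sqrt\xi$.

A choice of the first few intervals extends to a box exactly when their squared distances from zero sum to at most one. A depth-first search therefore lists the boxes without dead ends. ∎

The directions used in rounding come from a classical estimate [5, 11]. We include a proof that also provides a way to find them.

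**Lemma 3** *Let $\mathbf g_1,\dots,\mathbf g_m$ have norm at most one. Every subspace of dimension $p\ge1$ contains a unit vector $\mathbf z$ with*

$$\max_i|\mathbf g_i^\top\mathbf z|\le60\sqrt{\ln(2+m/p)/p}.$$

*A uniformly random unit vector in the subspace has this property with probability at least $e^{-3p}$.*

**Proof** Let $\boldsymbol\zeta$ be a standard Gaussian vector in the subspace, and put $t=\sqrt{2\ln(2+m/p)}$. For each $i$,

$$\Pr(|\mathbf g_i^\top\boldsymbol\zeta|>t)\le e^{-t^2/2}=\frac1{2+m/p}.$$

By Šidák's inequality and the bound $1-x\ge e^{-2x}$ on $[0,1/2]$, all these inner products are at most $t$ in absolute value with probability at least $e^{-2p}$.

The density of $\boldsymbol\zeta$ is at most $(2\pi)^{-p/2}$, so the volume bound gives

$$\Pr(\|\boldsymbol\zeta\|\le\sqrt p/40)\le(\sqrt e/40)^p\le e^{-3p}.$$

With probability at least $e^{-2p}-e^{-3p}\ge e^{-3p}$, the vector $\mathbf z=\boldsymbol\zeta/\|\boldsymbol\zeta\|$ therefore satisfies $|\mathbf g_i^\top\mathbf z|\le40t/\sqrt p$ for all $i$. Finally, $40\sqrt2<60$. ∎

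We can now analyze the rounding step, which is the core of the argument.

**Lemma 4** *Suppose that $(\mathbf x,\mathbf X)$ satisfies the box constraints and $\sum_jX_j\le2$. The vector $\mathbf y$ in (8) can be computed in expected time $2^{O(k)}\operatorname{poly}(N,m)$, and*

$$\|\mathbf y\|^2=\sum_jX_j,\qquad q(\mathbf y)\ge\bar q(\mathbf x,\mathbf X)-|\beta_1|\xi,\qquad\max_i|\mathbf g_i^\top(\mathbf y-\mathbf x)|\le\delta/2.$$

**Proof** The vectors supported on $I_t$ and orthogonal to $\mathbf x'$ form a space of dimension at least $2^t-1\ge p_t$. Sample unit vectors from a $p_t$-dimensional subspace of it until (7) holds. By Lemma 3, the expected number of trials is at most $e^{3p_t}\le e^{3k}$.

*Norm.* The vectors $\mathbf z_t$ have disjoint supports and are orthogonal to $\mathbf x'$. Hence

$$\|\mathbf y\|^2=X_1+\sum_{j\ge2}x_j^2+\sum_t\tau_t^2=\sum_jX_j.$$

*Objective.* Write $[l,r]=[l_1,r_1]$. Zero is a cut point, so by symmetry we may assume $l\ge0$. The box constraints give $l\le x_1\le x_1'\le r$ and $x_1\ge(X_1+lr)/(l+r)$. The extra cuts give $\sqrt r-\sqrt l\le\sqrt\xi$. Consequently,

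$$0\le x_1'-x_1\le\frac{(x_1'-l)(r-x_1')}{l+r}\le\frac{(r-l)^2}{4(l+r)}\le\frac{(\sqrt r-\sqrt l)^2}{2}\le\frac\xi2.$$

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. No index in $I_t$ exceeds an index in $J_t$, so $\mathbf z_t^\top\Lambda\mathbf z_t\ge\lambda_j$ for every $j\in J_t$. Also $\mathbf z_t^\top\Lambda\mathbf z_{t'}=0$ for $t\ne t'$. The better sign in (8) does at least as well as the average of the two signs, which gives

$$\begin{aligned}q(\mathbf y)&\ge q(\mathbf x')+\sum_t\tau_t^2\,\mathbf z_t^\top\Lambda\mathbf z_t\\&\ge q(\mathbf x')+\sum_{j\ge2}\lambda_j(X_j-x_j^2)\\&=\bar q(\mathbf x,\mathbf X)+2\beta_1(x_1'-x_1).\end{aligned}\tag{9}$$

The last term is at least $-|\beta_1|\xi$.

*Inequalities.* Note that $2^T\le k\le2^{T+1}$. For $t<T$, the set $J_t$ has at most $2^{t+1}$ indices, each smaller than both $2^{t+2}$ and $k$. By (6),

$$\tau_t^2\le2^{t+1}\,\frac{(2^{t+2})^2}{4k^3}\le8\cdot8^{t-T}.$$

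The final bound also holds for $t=T$, since $\tau_T^2\le\sum_jX_j\le2$.

Put $E=\sqrt{\ln(2+m/k)/k}$ and $s=T-t$. Then $p_t\ge k\,2^{-s-2}$, and so

$$\ln(2+m/p_t)\le\ln(2+m/k)+(s+2)\ln2\le(s+3)\ln(2+m/k).$$

Combining these estimates with (7),

$$\tau_t|\mathbf g_i^\top\mathbf z_t|\le\sqrt8\,2^{-3s/2}\cdot60\cdot2^{(s+2)/2}\sqrt{s+3}\,E\le340\cdot2^{-s}\sqrt{s+3}\,E.$$

Jensen's inequality gives $\sum_{s\ge0}2^{-s}\sqrt{s+3}\le4$. Moreover $|x_1'-x_1|\le\eta_1\le E$. Thus $|\mathbf g_i^\top(\mathbf y-\mathbf x)|\le1361E$, which is at most $\delta/2$ by (3). ∎

Together the lemmas give the main result.

**Theorem 1** *For every feasible instance of (2) and all $\epsilon,\delta\in(0,1)$, Algorithm 1 returns an $(\epsilon,\delta)$-solution with probability at least $1-1/n$. It uses $O((m+\log n)/\sqrt\epsilon)$ products with $A$ and with $P$. The expected number of other operations is*

$$\Big(n+\exp\big(O(\delta^{-2}\log(2+m\delta^2))\big)\Big)\cdot\operatorname{poly}(m,\log n,1/\epsilon).$$

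**Proof** We first specify Step 2. The box constraints define a product of affine images of the fixed planar body $\{(x,X):x^2\le X\le1\}$. For a trial objective value, minimize over this product the largest violation among the remaining linear constraints and the requirement that $\bar q$ reach the trial value. This is a convex minimization, to which the ellipsoid method applies [2].

Bisection on the trial value then takes $\operatorname{poly}(N,m,\log(1/\rho))$ operations in total. It either establishes that (5) is infeasible, or returns a pair that satisfies the box constraints exactly and the other constraints to within $\rho^2$. If (5) is feasible, the value of this pair is at least the optimum of (5) minus $\xi$.

Suppose that the Lanczos step succeeds. The point given by Lemma 1 lies in some box, so the pair selected in Step 3 has $\bar q\ge q^*-3\xi$. By Lemma 4,

$$q(\mathbf y)\ge q^*-4\xi,\qquad\big|\|\mathbf y\|^2-\gamma^2\big|\le\rho^2,\qquad\mathbf g_i^\top\mathbf y\le\alpha_i+\rho^2+\delta/2.$$

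Step 5 moves $\mathbf y$ by $|\|\mathbf y\|-\gamma|\le\rho$. The function $q$ is $6$-Lipschitz on the ball of radius two, so the final value is at least $q^*-4\xi-6\rho\ge q^*-\epsilon$. Each inequality is violated by at most $\rho^2+\delta/2+\rho\le\delta$. Since $\mathbf u\in\ker B$ and $\|\mathbf u\|=\gamma$, the output satisfies the norm constraint and the equalities exactly.

Step 1 uses $O((m+1)L+\xi^{-1/2}\log n)$ products. Orthogonalization and changes of basis cost $n\operatorname{poly}(m,\log n,1/\epsilon)$. The remaining cost is bounded by Lemmas 2 and 4, together with $k=O(\kappa(m,\delta))$. ∎

### 3.3. Discussion

For $m=0$, take $\delta=1/2$. Theorem 1 then gives global convergence for (1) on every instance, with the same order of matrix-vector products as in [6]. For fixed $\delta$ and arbitrary $m\ge2$, the exponential factor is $m^{O(1/\delta^2)}$. The accuracy $\epsilon$ never enters the exponent.

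The dependence on $\epsilon$ can be made logarithmic when the equalities are homogeneous. This covers the balance condition of normalized cut and any number of must-link constraints.

**Corollary 1** *If $\mathbf c=0$, an $(\epsilon,\delta)$-solution can be found in expected time $2^{O(\kappa(m,\delta))}\operatorname{poly}(n,m,\log(1/\epsilon))$.*

**Proof** Take $\mathcal S=\mathcal U$. Since $\mathbf b=0$, the last term of (9) vanishes. The extra cuts on the first axis served only to bound that term, so we omit them. At most $23^k$ boxes remain, and $\epsilon$ affects only the accuracy of the convex solves. ∎

The tolerance can be removed altogether if the inequalities have a margin and the dimension is large. The point $\mathbf v_0$ below need not be known.

**Corollary 2** *Suppose that some $\mathbf v_0$ satisfies $\|\mathbf v_0\|\le1$, $B\mathbf v_0=\mathbf c$ and $H\mathbf v_0\le\mathbf a-\sigma\mathbf e$, for a given $\sigma\in(0,1]$. Put $\delta=\epsilon\sigma/48$, and assume $\dim\ker B\ge3600\,\kappa(m,\delta)+1$. Then an exactly feasible point of (2) with value at least $\mathrm{OPT}-\epsilon$ can be found within the bounds of Theorem 1.*

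**Proof** Put $\theta=\epsilon/24$ and $\mathbf u=(1-\theta)\mathbf u^*+\theta(\mathbf v_0-\mathbf n_0)$. Then $\mathbf n_0+\mathbf u$ satisfies every inequality with slack at least $\theta\sigma=2\delta$. We have $\|\mathbf u\|\le\gamma$ and $\|\mathbf u-\mathbf u^*\|\le2\theta$, so $\tau^2=\gamma^2-\|\mathbf u\|^2$ is at most $4\theta<1$.

By Lemma 3 and the assumption on the dimension, there is a unit vector $\mathbf z\in\mathcal U$ orthogonal to $\mathbf u$ with $|\mathbf h_i^\top\mathbf z|\le\delta$ for all $i$. Both points $\mathbf n_0+\mathbf u\pm\tau\mathbf z$ are feasible for (2) with $\mathbf a$ replaced by $\mathbf a-\delta\mathbf e$. Since $q$ is $4$-Lipschitz on the unit ball, the better of them has value at least

$$\mathrm{OPT}-8\theta-\tau^2\ge\mathrm{OPT}-\epsilon/2.$$

An $(\epsilon/2,\delta)$-solution of the tightened problem is therefore the required point. ∎

The proof of Theorem 1 uses only the form of $q$ and the bounds $\|M\|,\|\mathbf b\|\le1$. After adding a slack coordinate, it applies equally to maximizing $q$ over the intersection of the unit ball with $m$ halfspaces. This is the extended trust-region subproblem.

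We have not optimized the constants, which are large. The results concern worst-case complexity, and we report no experiments.

## 4. Related work

Problem (1) was studied by Gander, Golub and von Matt [10], who solve it through a secular equation. The projected power method of Xu, Li and Schuurmans [26] avoids a full eigendecomposition, and we use their elimination of the equalities. Zhou, Bai and Li [27] give a Lanczos method for (1) with error bounds. For the closely related trust-region subproblem, Hazan and Koren [12] and Ho-Nguyen and Kılınç-Karzan [13] obtain running times nearly linear in the input. Carmon and Duchi [6] show that a randomized Krylov method needs $O(\epsilon^{-1/2}\log n)$ products on every instance. We claim no improvement on these bounds for $m=0$.

The closest results on inequalities concern the extended trust-region subproblem. Hsia and Sheu [14] prove polynomial solvability for each fixed $m$. Bienstock and Michalka [3] obtain time polynomial in the number of faces of the polyhedron that meet the ball, a number that can be $2^m$. Salahi, Taati and Wolkowicz [21] treat one inequality at large scale. These methods enforce the inequalities exactly, and face enumeration remains preferable when $m$ is below $\delta^{-2}$. Theorem 1 improves the order of the exponent as soon as $m\delta^2\to\infty$.

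Another line of work identifies exact convex relaxations. Burer and Yang [4] require that the constraint hyperplanes do not intersect inside the ball. Jeyakumar and Li [15] require that the multiplicity of the extreme eigenvalue exceeds the rank of the constraints. Their condition supplies an eigenvector orthogonal to every constraint row, along which missing norm can be restored as in the hard case of Moré and Sorensen [18]. Our rounding develops this idea. It asks only for approximate orthogonality and works across blocks of unequal eigenvalues, so no multiplicity is needed.

Among approximation algorithms, Nemirovski, Roos and Terlaky [19] obtain a ratio logarithmic in $m$ for intersections of ellipsoids with a common center. Vavasis [25] gives an approximation scheme for quadratic programs with a fixed number of nonconvex directions, by placing a grid on those directions. In (2), neither symmetry nor a bound on the number of such directions is available. We know of no earlier algorithm for (2) that is polynomial in both $n$ and $m$ for all fixed $\epsilon$ and $\delta$.

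Several of our tools are borrowed. Secant relaxations on boxes go back to Falk and Soland [9], and enumeration in a leading eigenspace is familiar from work on unique games [1]. Lemma 1 combines the Krylov argument of [6, 13] with a discrete form of the IMS localization formula [24]. The estimate in Lemma 3 is due to Carl and Pajor [5] and Gluskin [11]. The grouping of constraints in Section 5 is a common device in parameterized hardness [7]. The new algorithmic ingredient is the graded grid together with the rounding of Lemma 4.

## 5. Hardness results

We now show that the exponent in Theorem 1 is optimal. We assume the randomized Gap Exponential Time Hypothesis, or Gap-ETH [8, 17]. After the standard reduction to bounded occurrence [20], it takes the following form.

*There are constants $\mu,\nu,\Delta>0$ for which no bounded-error randomized algorithm solves the following problem in time $O(2^{\mu s})$. The input is a 3-CNF formula with $s$ variables, each occurring at most $\Delta$ times. The task is to distinguish satisfiable formulas from those in which every assignment falsifies at least $\nu s$ clauses.*

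We allow repeated literals, so that every clause has exactly three. A *normalized cut instance* is an instance of (2) with $A=D^{-1/2}WD^{-1/2}$ whose only equality is $\mathbf v^\top D^{1/2}\mathbf e=0$.

**Lemma 5** *There are constants $\omega,C>0$, depending only on $\nu$ and $\Delta$, with the following property. Let $\delta\le\omega$, $m\ge\delta^{-2}$ and $\kappa(m,\delta)\ge Cs$. A formula as above can be transformed in time $\operatorname{poly}(m)$ into a feasible normalized cut instance with $m$ inequalities and $n\le m$ nodes, any $(\omega/2,\delta)$-solution of which distinguishes the two cases.*

**Proof** Encode truth values by $\pm1$. Write $F\mathbf x\le\mathbf e$ for the system consisting of the bounds $\pm x_j\le1$ and, for each clause, the condition that its three literals sum to at least $-1$. It has $R\le(\Delta+2)s$ rows. The absolute row sums of $F$ are at most $3$, and its absolute column sums are at most $\Delta+2$. Hence $\|F\|\le\Phi$, where $\Phi=\sqrt{3(\Delta+2)}$.

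*The graph.* Take $n=2s+2$ nodes arranged in pairs. Let $\Pi$ be the orthogonal projection that averages each pair, and put

$$W=\frac12\Pi+\frac1{2n}\mathbf e\mathbf e^\top.$$

Then $D=I$ and $A=W$. Let the $s$ columns of $U$ be an orthonormal basis of $\operatorname{range}(\Pi)\cap\mathbf e^\perp$, and write $\mathbf x=\sqrt s\,U^\top\mathbf v$. Every unit vector $\mathbf v\perp\mathbf e$ satisfies

$$\mathbf v^\top A\mathbf v=\frac{\|\mathbf x\|^2}{2s}\le\frac12.$$

*The inequalities.* Put $K=\lfloor\omega^2/\delta^2\rfloor$ and $\ell=\lceil R/K\rceil$. Split the rows of $F$ into at most $K$ groups of size at most $\ell$. For each group, and each nonnegative integer vector $\mathbf y$ supported on it with $\|\mathbf y\|\le2\sqrt\ell$, impose

$$\frac{\mathbf y^\top(F\mathbf x-\mathbf e)}{2\Phi\sqrt{\ell s}}\le0.\tag{10}$$

As a constraint on $\mathbf v$, this has a row of norm at most one.

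The entries of such a $\mathbf y$ sum to at most $2\ell$, so each group contributes at most $\binom{3\ell}{\ell}\le8^\ell$ inequalities. Since $K\ge\omega^2/(2\delta^2)$,

$$\frac RK\le\frac{2(\Delta+2)}{\omega^2C}\ln(2+m\delta^2).$$

Once $\omega\le1/5$ has been fixed, choose $C\ge5$ so large that $8^{R/K}\le2+m\delta^2\le3m\delta^2$. The number of inequalities is then at most $K8^\ell\le24\omega^2m\le m$, and we pad with trivial ones. Also $n\le4\kappa/C\le m$, because $\kappa\le m\ln3$.

The instance is feasible, since any unit vector in $\ker\Pi$ gives $\mathbf x=0$. A satisfying assignment $\mathbf x$ gives the feasible vector $U\mathbf x/\sqrt s$. Thus $\mathrm{OPT}=1/2$ when the formula is satisfiable.

*Soundness.* Suppose that a unit vector $\mathbf v\perp\mathbf e$ violates each inequality by at most $\delta$ and has value at least $(1-\omega)/2$. Then $\|\mathbf x\|\ge(1-\omega)\sqrt s$.

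Let $\mathbf r=(F\mathbf x-\mathbf e)_+$ be the vector of violations, and let $\mathbf r_G$ be its restriction to a group $G$. If $\mathbf r_G\ne0$, round $\sqrt\ell\,\mathbf r_G/\|\mathbf r_G\|$ upward entrywise to obtain $\mathbf y$. This vector has the same support as $\mathbf r_G$ and norm at most $2\sqrt\ell$, and

$$\mathbf y^\top(F\mathbf x-\mathbf e)\ge\sqrt\ell\,\|\mathbf r_G\|.$$

The corresponding inequality (10) gives $\|\mathbf r_G\|\le2\Phi\delta\sqrt s$. Summing squares over the groups, we obtain $\|\mathbf r\|\le2\Phi\omega\sqrt s$.

Let $\mathbf x'$ be $\mathbf x$ clipped to $[-1,1]^s$, and let $\hat{\mathbf x}$ be a nearest sign vector to $\mathbf x'$. Then $\|\mathbf x-\mathbf x'\|\le\|\mathbf r\|$, so $\|\mathbf x'\|\ge(1-3\Phi\omega)\sqrt s$. For $\omega\le1/(3\Phi)$ it follows that

$$\|\hat{\mathbf x}-\mathbf x'\|^2=\sum_j(1-|x_j'|)^2\le s-\|\mathbf x'\|^2\le6\Phi\omega s.$$

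Therefore

$$\|(F\hat{\mathbf x}-\mathbf e)_+\|\le\|\mathbf r\|+\Phi\|\hat{\mathbf x}-\mathbf x\|\le\big(2\Phi\omega+2\Phi^2\omega+\Phi\sqrt{6\Phi\omega}\big)\sqrt s.$$

Each clause falsified by $\hat{\mathbf x}$ contributes $4$ to the square of the left side. For a sufficiently small constant $\omega$, fewer than $\nu s$ clauses are falsified. The two cases are thus distinguished by testing whether the solution has value at least $(1-\omega)/2$. ∎

The reduction tolerates finite precision. One can round the coefficients to $O(\log m)$ bits and add $\delta$ to every right-hand side. The feasible points exhibited above remain feasible, and the soundness estimates change only by constant factors.

**Theorem 2** *Assume Gap-ETH. There are constants $\epsilon_0,\delta_0,c_0>0$ such that the following holds. Let $\delta$ be either a constant in $(0,\delta_0]$, or $m^{-\alpha}$ for a constant $\alpha\in(0,1/2]$. Then no bounded-error randomized algorithm finds $(\epsilon_0,\delta)$-solutions of all feasible normalized cut instances with $n\le m$ in time $O(2^{c_0\kappa(m,\delta)})$.*

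**Proof** Take $\epsilon_0=\omega/2$ and $c_0=\mu/(2C)$. Given a formula with $s$ variables, choose the smallest $m$ that meets the conditions of Lemma 5. For either choice of $\delta$, the quantity $\kappa(m,\delta)$ tends to infinity with $m$, and the ratio of its consecutive values tends to one. Thus $\kappa(m,\delta)\le2Cs$ for large $s$, and the supposed algorithm runs in time $O(2^{\mu s})$.

If $\delta=m^{-\alpha}$, the reduction takes time polynomial in $s$. If $\delta$ is constant, then $m=O(e^{2C\delta^2s})$, and the reduction takes time $O(2^{\mu s})$ provided that $\delta_0\le\omega$ is small enough. In both cases Lemma 5 yields an algorithm that contradicts Gap-ETH. ∎

Since $\log m=O(\kappa(m,\delta))$, Theorem 1 solves these same instances in $2^{O(\kappa)}$ operations. The two exponents therefore agree up to a constant factor. Under Gap-ETH, the cost is $m^{\Theta(1/\delta^2)}$ for a small fixed tolerance, and it rises to $2^{\Theta(m)}$ at $\delta=m^{-1/2}$.

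## 6. Conclusion

We have extended the global optimality guarantee for constrained normalized cut from linear equalities to arbitrarily many linear inequalities, at the price of a tolerance $\delta$ on the latter. The algorithm needs no genericity, spectral gap or geometric condition. Its exponent $\delta^{-2}\log(2+m\delta^2)$ is optimal under Gap-ETH, in the regimes of Theorem 2 from small constant $\delta$ down to $m^{-1/2}$.

We leave open whether the logarithmic dependence on $1/\epsilon$ in Corollary 1 extends to inhomogeneous equalities, and whether a similar bound holds for multiway partitioning. It would also be useful to know whether an adaptive search over the boxes makes the method practical for segmentation.
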